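# A Colouring Proof of the Sampling Formulas for Normalized Random Measures with Independent Increments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the formula of Sangalli (2006) for the finite-dimensional distributions of a sample from a conditioned normalized random measure with independent increments. The Lévy measure is only required to make the total mass finite and positive: it need not be a product measure, and it may have atoms. We scatter numbered tickets over the Poisson jumps of the random measure and compute the probability of one event in two ways. Neither the Faà di Bruno formula nor Palm calculus is used. When the Lévy measure is a product, we also derive the predictive distributions, without Bell polynomial identities or passages to the limit.

*AMS (2000) subject classification.* Primary 62F15; secondary 60G55, 60G57.
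*Keywords and phrases.* Bayesian nonparametric inference, colouring of a Poisson process, normalized random measure, predictive distribution.

## 1 Introduction

In this paper, we study samples from a random probability built in two steps: a random measure $\mu$ with independent increments is divided by its total mass $T$, and the law of $T$ is reweighted by a density. The main result of Sangalli (2006, Lemma 3.1 and Proposition 3.1) expresses the law of $n$ observations as a sum, over the partitions of $\{1,\ldots,n\}$, of convolution integrals. It allows the Lévy measure of $\mu$ to have atoms. Our purpose is to give an elementary proof of this result, in its full generality, and of the predictive formulas that accompany it.

Two kinds of proof are known. Sangalli (2006) differentiates a joint Laplace transform $n$ times, evaluates the derivative with the multivariate Faà di Bruno formula of Constantine and Savits (1996), and inverts the transform. The other approach is Palm calculus, used under diffuseness assumptions by Pitman (2003), James (2002) and James, Lijoi and Prünster (2005). Its shortest form, which needs no diffuseness, expands a product of Poisson sums and applies the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4) to each term. See Bogdan et al. (2014) and Zhu (2026, Lemma 2.10) for calculations of this type. The Mecke equation, however, already contains the result term by term. Its usual proof consists of a series computation for finite intensities, an extension to infinite intensities, and an induction on the number of points.

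We start from the same Poisson representation of $\mu$ as Palm calculus, but replace those three steps by the identity
$$P\{N=1\}=\lambda\,P\{N=0\}$$
for a Poisson variable $N$ with mean $\lambda$. For each $i\le n$, a jump of size $s$ receives a Poisson number, with mean $s$, of tickets numbered $i$. We ask for the probability that each number is issued exactly once. Conditioning on the jumps gives one side of the formula. Colouring the jumps according to their tickets gives the other, because the colours present form a partition of $\{1,\ldots,n\}$. Once $\mu$ is written as a sum of jumps, the argument involves no derivative, transform inversion, induction or truncation, and atoms need no separate treatment.

Attaching Poisson counts to species abundances is an old device, which goes back to Fisher, Corbet and Williams (1943). See Pitman (1997) and James (2019) for its use with subordinators. The closest work known to us is Zhou, Favaro and Walker (2017). For a product Lévy measure with diffuse base, they obtain the partition law of a sample of Poisson($T$) size from a compound Poisson representation. There $T$ is integrated out, so that conditioning on the sample size changes the model. Here we use one numbered Poisson sample for each observation, keep track of $T$, and compare with the empty sample, so that the effect of the Poisson sampling cancels exactly. We have not found this argument in the literature.

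For predictive distributions, we regard the ties in the data as a coarsening of a latent partition. This viewpoint is that of Bassetti, Casarin and Rossini (2020) and Bassetti and Ladelli (2020, 2021); the last paper gives predictive distributions for general base measures. We claim no novelty for the formulas themselves.

Section 2 contains the model and the facts about Poisson processes that we need. Sections 3 and 4 state the results on finite-dimensional and predictive distributions. Section 5 treats unconditioned and hierarchical models. The proofs for Sections 3 and 4 are in the Appendix.

## 2 Preliminaries

Put $\mathbb R^+=(0,\infty)$, and let $\nu$ be a measure on $\mathbb R\times\mathbb R^+$ such that
$$\int(1-e^{-s})\,\nu(dx\,ds)<\infty,\qquad \nu(\mathbb R\times\mathbb R^+)=\infty. \tag{2.1}$$
Let $\mu$ be a random measure on $\mathbb R$ that takes independent values on disjoint sets and satisfies
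$$E\big[e^{-u\mu(A)}\big]=\exp\Big\{-\int_{A\times\mathbb R^+}(1-e^{-us})\,\nu(dx\,ds)\Big\}\qquad(u\ge0) \tag{2.2}$$
for every measurable $A$. By (2.1), $T:=\mu(\mathbb R)$ is almost surely finite and positive. We denote its law by $f_T$.

Fix a measurable $h\ge0$ with $E[h(T)]=1$. The *conditioned normalized random measure* $\tau$ has the law of $\mu/T$ under the probability $h(T)\,dP$. The choice $h\equiv1$ gives the random probabilities of Regazzini, Lijoi and Prünster (2003).

These assumptions are in force throughout. Sangalli (2006) also assumes a disintegration $\nu(dx\,ds)=\eta(dx,s)\rho(ds)$, which we shall not need. Some statements concern the product case
$$\nu(dx\,ds)=\alpha(dx)\,\rho(ds),\qquad 0<\alpha(\mathbb R)<\infty. \tag{2.3}$$

We recall the standard construction of a Poisson process with a $\sigma$-finite mean measure $\lambda$. Cut the space into countably many pieces of finite measure. Independently in each piece $D$ of positive measure, place a Poisson number, with mean $\lambda(D)$, of i.i.d. points with law $\lambda(\cdot\cap D)/\lambda(D)$. Points are counted with multiplicity. The number of points in any measurable set $A$ is then Poisson with mean $\lambda(A)$, and the restrictions to disjoint sets are independent Poisson processes (Last and Penrose, 2017, Chapters 3 and 5). We use three standard consequences.

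**(a) Jumps.** If $(Z_m,S_m)_{m\ge1}$ are the points of a Poisson process with mean measure $\nu$, then $\sum_m S_m\delta_{Z_m}$ has independent increments and satisfies (2.2). This is the representation of Kingman (1967). Since those two properties determine the law of $\mu$, we take
$$\mu=\sum_m S_m\delta_{Z_m}.$$
We call $(Z_m,S_m)$ a *jump*, with location $Z_m$ and size $S_m$. Different jumps may have the same location.

**(b) Colouring.** Colour the points of a Poisson process conditionally independently with finitely many colours, a point $z$ receiving colour $c$ with probability $p_c(z)$. Then the colour classes are independent Poisson processes, with mean measures $p_c(z)\lambda(dz)$.

Indeed, in each piece the pairs (point, colour) are again a Poisson number of i.i.d. elements. The construction above therefore makes them a Poisson process on the product space, in which different colours occupy disjoint sets.

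**(c) One point against none.** If $\lambda$ is finite, then
$$P\{\text{there is exactly one point, and it lies in }A\}=\lambda(A)\,P\{\text{there is no point}\},$$
because both sides equal $\lambda(A)e^{-\lambda(A)}e^{-\lambda(A^c)}$.

## 3 Probability Law of the Observations

From now on, $X_1,X_2,\ldots$ are conditionally i.i.d. with law $\tau$, given $\tau$, and $\boldsymbol X=(X_1,\ldots,X_n)$. By the definition of $\tau$,
$$P\{X_1\in B_1,\ldots,X_n\in B_n\}=E\Big[h(T)\,T^{-n}\prod_{i=1}^n\mu(B_i)\Big]. \tag{3.1}$$

For $i\ge1$ and measurable $B\subset\mathbb R$, define a measure on $\mathbb R^+$ by
$$l_i(B)(ds):=s^i\,\nu(B\times ds).$$
Write $[n]=\{1,\ldots,n\}$, and let $\mathcal P_n$ be the set of partitions of $[n]$. Given $B_1,\ldots,B_n$, a nonempty $C\subset[n]$ and $\pi=\{C_1,\ldots,C_k\}\in\mathcal P_n$, put
$$B_C:=\bigcap_{i\in C}B_i,\qquad L_C:=l_{|C|}(B_C),\qquad L_\pi:=L_{C_1}*\cdots*L_{C_k},$$
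where $*$ denotes convolution.

For a vector $\boldsymbol d=(d_1,\ldots,d_m)$ of nonnegative integers with $\sum_i i\,d_i=m$, put
$$\bar d:=\sum_i d_i,\qquad b_{\boldsymbol d}:=\frac{m!}{\prod_i d_i!\,(i!)^{d_i}},\qquad l^{\boldsymbol d}(B):=l_1(B)^{*d_1}*\cdots*l_m(B)^{*d_m}.$$
An empty convolution is $\delta_0$. The sum $\sum_{\boldsymbol d(n_1,\ldots,n_q)}$ runs over all choices of such vectors $\boldsymbol d^{(1)},\ldots,\boldsymbol d^{(q)}$, with $m=n_1,\ldots,n_q$ respectively.

Under (2.3), we also write $l_i(ds):=s^i\rho(ds)$, $l_\pi:=l_{|C_1|}*\cdots*l_{|C_k|}$ and $l^{\boldsymbol d}:=l_1^{*d_1}*\cdots*l_m^{*d_m}$.

The next two statements are those with the same numbers in Sangalli (2006).

**Lemma 3.1.** *Assume (2.1) and (2.2). For all $n\ge1$ and all measurable $B_1,\ldots,B_n$,*
$$E\Big[\prod_{i=1}^n\mu(B_i)\,\Big|\,T=t\Big]f_T(dt)=\sum_{\pi\in\mathcal P_n}(f_T*L_\pi)(dt). \tag{3.2}$$
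*For disjoint measurable $A_1,\ldots,A_q$ and nonnegative integers $n_1,\ldots,n_q$ with sum $n$,*
$$E\Big[\prod_{j=1}^q\mu(A_j)^{n_j}\,\Big|\,T=t\Big]f_T(dt)=\sum_{\boldsymbol d(n_1,\ldots,n_q)}\big(f_T*l^{\boldsymbol d^{(1)}}(A_1)*\cdots*l^{\boldsymbol d^{(q)}}(A_q)\big)(dt)\prod_{j=1}^q b_{\boldsymbol d^{(j)}}. \tag{3.3}$$
*Under (2.3), the measures on the right factorize as*
$$L_\pi=l_\pi\prod_{C\in\pi}\alpha(B_C),\qquad l^{\boldsymbol d}(A)=\alpha(A)^{\bar d}\,l^{\boldsymbol d}. \tag{3.4}$$

For example, when $n=2$ the right side of (3.2) is
$$f_T*l_2(B_1\cap B_2)+f_T*l_1(B_1)*l_1(B_2).$$
In the proof, the first term arises when one jump holds both tickets, and the second when two jumps hold one each.

Integrating $h(t)t^{-n}$ against (3.2) and (3.3), and using (3.1), we obtain the law of the sample.

**Proposition 3.1.** *Assume (2.1) and (2.2). For all $n\ge1$ and all measurable $B_1,\ldots,B_n$,*
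$$P\{X_1\in B_1,\ldots,X_n\in B_n\}=\sum_{\pi\in\mathcal P_n}\int_{\mathbb R^+}\frac{h(t)}{t^n}\,(f_T*L_\pi)(dt). \tag{3.5}$$
*Let $A_j$ and $n_j$ be as in Lemma 3.1, and let $\widetilde A$ be a Cartesian product in which $A_j$ occurs $n_j$ times, in any order. Then*
$$P\{\boldsymbol X\in\widetilde A\}=\sum_{\boldsymbol d(n_1,\ldots,n_q)}\int_{\mathbb R^+}\frac{h(t)}{t^n}\big(f_T*l^{\boldsymbol d^{(1)}}(A_1)*\cdots*l^{\boldsymbol d^{(q)}}(A_q)\big)(dt)\prod_{j=1}^q b_{\boldsymbol d^{(j)}}. \tag{3.6}$$
*Under (2.3), both formulas factorize according to (3.4). In particular,*
$$P\{X_1\in B_1,\ldots,X_n\in B_n\}=\sum_{\pi\in\mathcal P_n}w(\pi)\prod_{C\in\pi}\alpha(B_C), \tag{3.7}$$
*where, for every $m$ and $\pi\in\mathcal P_m$,*
$$w(\pi):=\int_{\mathbb R^+}\frac{h(t)}{t^m}\,(f_T*l_\pi)(dt).$$

Taking every $B_i=\mathbb R$ in (3.7) shows that the numbers $w(\pi)$ are finite.

## 4 Predictive Distributions

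In this section we assume (2.3), as Sangalli (2006) does for the corresponding results. We begin with grouped data, the subject of her Proposition 4.1.

**Proposition 4.1.** *Assume (2.1)–(2.3). Let $\widetilde A$ be as in Proposition 3.1, and suppose that $F=\{\boldsymbol X\in\widetilde A\}$ has positive probability. For every measurable $B$,*
$$P\{X_{n+1}\in B\mid F\}=\sum_{j=1}^q\frac{\alpha(A_j\cap B)}{\alpha(A_j)}\,P\{X_{n+1}\in A_j\mid F\}+P\Big\{X_{n+1}\in B\setminus\bigcup_{j=1}^qA_j\,\Big|\,F\Big\},$$
*where a term with $\alpha(A_j)=0$ is read as zero.*

Now consider point data $\tilde{\boldsymbol x}\in\mathbb R^n$, with distinct values $x_1,\ldots,x_q$ in order of appearance. Put $\sigma_j=\{i:\tilde x_i=x_j\}$ and $n_j=|\sigma_j|$, and call $\sigma=\{\sigma_1,\ldots,\sigma_q\}$ the *tie partition* of $\tilde{\boldsymbol x}$.

Write $\pi\le\sigma$ if each block of $\pi$ lies in a block of $\sigma$. For such $\pi$, let $k_j$ be the number of its blocks inside $\sigma_j$, and set
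$$a_\pi:=\prod_{j=1}^q\alpha(\{x_j\})^{k_j-1}\quad(0^0=1),\qquad M:=\sum_{\pi\le\sigma}a_\pi\,w(\pi).$$
Finally, let $\pi^C\in\mathcal P_{n+1}$ be obtained from $\pi$ by adding $n+1$ to the block $C$, and $\pi^+$ by adding the new block $\{n+1\}$.

**Proposition 4.2.** *Assume (2.1)–(2.3). For every $\tilde{\boldsymbol x}$ we have $M>0$, and the nonnegative numbers*
$$p_j:=\frac1M\sum_{\pi\le\sigma}a_\pi\sum_{C\in\pi,\ C\subset\sigma_j}w(\pi^C)\quad(j\le q),\qquad p_{q+1}:=\frac{\alpha(\mathbb R)}M\sum_{\pi\le\sigma}a_\pi\,w(\pi^+)$$
*add up to one. A version of the predictive distribution is*
$$P\{X_{n+1}\in B\mid\boldsymbol X=\tilde{\boldsymbol x}\}=\sum_{j=1}^q p_j\,1(x_j\in B)+p_{q+1}\frac{\alpha(B)}{\alpha(\mathbb R)}. \tag{4.1}$$

This covers diffuse, discrete and mixed $\alpha$ at once. To recover the two sets of weights in Corollary 4.1 of Sangalli (2006), put
$$V(n_1,\ldots,n_q):=\sum_{\boldsymbol d(n_1,\ldots,n_q)}\int_{\mathbb R^+}\frac{h(t)}{t^{n_1+\cdots+n_q}}\big(f_T*l^{\boldsymbol d^{(1)}}*\cdots*l^{\boldsymbol d^{(q)}}\big)(dt)\prod_{r=1}^q b_{\boldsymbol d^{(r)}}\,\alpha(\{x_r\})^{\bar d^{(r)}}.$$
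Let $V^+$ be the same sum with one more factor $l_1$ in the convolution and one more factor $t$ in the denominator.

**Corollary 4.1.** *Assume (2.1)–(2.3). If $\alpha$ is diffuse, then*
$$p_j=\frac{w(\sigma^{\sigma_j})}{w(\sigma)}\quad(j\le q),\qquad p_{q+1}=\alpha(\mathbb R)\,\frac{w(\sigma^+)}{w(\sigma)}.$$
*If every $x_j$ is an atom of $\alpha$, as happens almost surely when $\alpha$ is purely discrete, then*
$$p_j=\frac{V(n_1,\ldots,n_j+1,\ldots,n_q)-\alpha(\{x_j\})\,V^+}{V(n_1,\ldots,n_q)}\quad(j\le q),\qquad p_{q+1}=\frac{\alpha(\mathbb R)\,V^+}{V(n_1,\ldots,n_q)}.$$

## 5 A Special Case and Hierarchical Models

The general formulas in Sections 5 and 6 of Sangalli (2006) follow from the above by integration.

First let $h\equiv1$. Put $\phi(u)=E[e^{-uT}]$ and $\kappa_i(u;B)=\int e^{-us}\,l_i(B)(ds)$. As in that paper, insert $t^{-n}=\Gamma(n)^{-1}\int_0^\infty u^{n-1}e^{-ut}\,du$ in (3.5). Tonelli's theorem gives
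$$P\{X_1\in B_1,\ldots,X_n\in B_n\}=\frac1{\Gamma(n)}\int_0^\infty u^{n-1}\phi(u)\sum_{\pi\in\mathcal P_n}\prod_{C\in\pi}\kappa_{|C|}(u;B_C)\,du.$$
The same substitution applies to (3.6) and to the predictive weights.

For instance, let $h\equiv1$, $\rho(ds)=s^{-1}e^{-s}ds$ and $\theta=\alpha(\mathbb R)$, which defines the Dirichlet process. Here
$$w(\pi)=\frac{\Gamma(\theta)}{\Gamma(\theta+n)}\prod_{C\in\pi}(|C|-1)!,$$
so that $w(\pi^C)=w(\pi)|C|/(\theta+n)$. Proposition 4.2 gives the familiar weights $p_j=n_j/(\theta+n)$ for $j\le q$, whatever the atoms of $\alpha$.

Now return to general $\nu$ and $h$. Let $K$ be a probability kernel and suppose that, given $\boldsymbol X$, the variables $Y_1,\ldots,Y_n$ are independent with laws $K(\cdot,X_i)$. Since rectangles determine a probability measure, (3.5) says that the law of $\boldsymbol X$ is the sum, over $\pi=\{C_1,\ldots,C_k\}$, of the images of
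$$\frac{h(r+s_1+\cdots+s_k)}{(r+s_1+\cdots+s_k)^n}\,f_T(dr)\prod_{j=1}^k s_j^{|C_j|}\,\nu(dz_j\,ds_j)$$
under the map that places $z_j$ in the positions belonging to $C_j$. Integrate $\prod_iK(B_i,\tilde x_i)$ against this law. It follows that $P\{Y_1\in B_1,\ldots,Y_n\in B_n\}$ is given by (3.5), with $L_C(ds)$ replaced by
$$s^{|C|}\int_{x\in\mathbb R}\ \prod_{i\in C}K(B_i,x)\,\nu(dx\,ds).$$

## Appendix

**Proof of Lemma 3.1.** Conditionally on the jumps, and independently for all $m\ge1$ and $i\in[n]$, give the $m$-th jump a Poisson number, with mean $S_m$, of tickets numbered $i$. Let $G_0$ be the event that no ticket is issued. Let $G$ be the event that, for each $i$, exactly one ticket numbered $i$ is issued and its holder is located in $B_i$.

*First computation: condition on the jumps.* With conditional probability $\prod_me^{-S_m}=e^{-T}$ there is no ticket numbered $i$. With conditional probability $S_me^{-T}$ there is exactly one, held by the $m$-th jump. Summing over the jumps located in $B_i$ and multiplying over $i$, we get
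$$P\{G_0,\,T\in dt\}=e^{-nt}f_T(dt),\qquad P\{G,\,T\in dt\}=e^{-nt}\,E\Big[\prod_{i=1}^n\mu(B_i)\,\Big|\,T=t\Big]f_T(dt). \tag{A.1}$$

*Second computation: colour the jumps.* A jump is white if it holds no ticket. For nonempty $C\subset[n]$, it has colour $C$ if it is located in $B_C$ and holds one ticket for each number in $C$ and no others. All remaining jumps are black. By (b), the colour classes are independent Poisson processes.

A jump $(x,s)$ has colour $C$ with probability $e^{-ns}s^{|C|}1(x\in B_C)$. Hence the sizes of the jumps of colour $C$ have mean measure
$$\lambda_C(ds)=e^{-ns}L_C(ds).$$
This measure is finite by (2.1), since $e^{-ns}s^{|C|}\le se^{-s}\le1-e^{-s}$.

The event $G$ is the disjoint union, over $\pi=\{C_1,\ldots,C_k\}\in\mathcal P_n$, of the events
$$G_\pi:=\{\text{each of the colours }C_1,\ldots,C_k\text{ occurs exactly once, and all other jumps are white}\}.$$
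The events $G_\pi$ and $G_0$ impose the same conditions on the colour classes, except that $G_\pi$ asks for one point, instead of none, in each class $C_j$. Let $W$ be the total size of the white jumps and, on $G_\pi$, let $J_j$ be the size of the jump of colour $C_j$. By independence of the classes and (c),
$$P\{G_\pi,\,W\in dr,\,J_1\in ds_1,\ldots,J_k\in ds_k\}=P\{G_0,\,W\in dr\}\prod_{j=1}^k\lambda_{C_j}(ds_j).$$
On $G_0$ we have $W=T$, so by (A.1) the right side equals
$$e^{-n(r+s_1+\cdots+s_k)}\,f_T(dr)\prod_{j=1}^kL_{C_j}(ds_j).$$
On $G_\pi$ we have $T=W+J_1+\cdots+J_k$. Therefore
$$P\{G_\pi,\,T\in dt\}=e^{-nt}\,(f_T*L_\pi)(dt).$$
Sum over $\pi$, compare with (A.1), and cancel $e^{-nt}$. This proves (3.2).

Formula (3.3) is (3.2) with equal terms collected. Split $[n]$ into sets $\sigma_1,\ldots,\sigma_q$ of sizes $n_1,\ldots,n_q$, and take $B_i=A_j$ for $i\in\sigma_j$. Then $L_C=l_{|C|}(A_j)$ if $C\subset\sigma_j$, while $L_C=0$ if $C$ meets two of these sets. The sum thus reduces to a choice of one partition of each $\sigma_j$. An $m$-element set has $b_{\boldsymbol d}$ partitions with $d_i$ blocks of size $i$ for every $i$: cutting its $m!$ orderings into consecutive blocks of these sizes produces each such partition $\prod_id_i!\,(i!)^{d_i}$ times. This gives (3.3). Finally, (3.4) holds because $l_i(B)=\alpha(B)\,l_i$ under (2.3). □

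**Proof of Proposition 4.1.** Let $D\subset A_j$ be measurable, and apply (3.7) to $P\{F,\,X_{n+1}\in D\}$. The block containing $n+1$ contributes $\alpha(D)$ if all its other indices correspond to copies of $A_j$, and zero otherwise. No other factor involves $D$. Hence
$$P\{F,\,X_{n+1}\in D\}=c_j\,\alpha(D),$$
with $c_j$ not depending on $D$. Compare $D=A_j\cap B$ with $D=A_j$, sum over $j$, add the contribution of $B\setminus\bigcup_jA_j$, and divide by $P(F)$. □

**Proof of Proposition 4.2.** For $\pi=\{C_1,\ldots,C_k\}$, let $\alpha_\pi$ be the image of $\alpha^{\otimes k}$ under the map that copies the $j$-th coordinate to the positions in $C_j$. By (3.7), $\boldsymbol X$ has law $\sum_\pi w(\pi)\alpha_\pi$. Every partition of $[n+1]$ is uniquely of the form $\pi^C$ or $\pi^+$, so $(\boldsymbol X,X_{n+1})$ has law
$$\sum_{\pi\in\mathcal P_n}\alpha_\pi(d\tilde{\boldsymbol x})\Big[\sum_{C\in\pi}w(\pi^C)\,\delta_{\tilde x_{\min C}}(dy)+w(\pi^+)\,\alpha(dy)\Big]. \tag{A.2}$$

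Let $\Delta_\sigma$ be the set of vectors with tie partition $\sigma$. On $\Delta_\sigma$, the measure $\alpha_\pi$ vanishes unless $\pi\le\sigma$, and in that case it equals $a_\pi\alpha_\sigma$. Indeed, of the $k_j$ coordinates that are copied into $\sigma_j$, call one $x_j$. Each of the other $k_j-1$ is forced to equal $x_j$, and integrating it out gives a factor $\alpha(\{x_j\})$. In particular, the law of $\boldsymbol X$ restricted to $\Delta_\sigma$ is $M\alpha_\sigma$.

Next we check that, for every $\pi$,
$$0<w(\pi)=\sum_{C\in\pi}w(\pi^C)+\alpha(\mathbb R)\,w(\pi^+). \tag{A.3}$$
The function $w$ depends on $\alpha$ only through $\alpha(\mathbb R)$, so for this purpose we may take $\alpha$ diffuse. By the previous paragraph, a partition $\pi$ with $k$ blocks is then the tie partition of $\boldsymbol X$ with probability $w(\pi)\alpha(\mathbb R)^k$. This probability is positive, since there are infinitely many jumps, at distinct locations, and so $\tau$ has infinitely many atoms. It is also the sum of the probabilities of the extensions of $\pi$ to $[n+1]$. This proves (A.3), which is the usual addition rule for partition probabilities (Pitman, 2003, equation (5)).

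Return to general $\alpha$. Since $a_\sigma=1$, (A.3) gives $M>0$ and $\sum_{j=1}^{q+1}p_j=1$. Substituting $\alpha_\pi=a_\pi\alpha_\sigma$ in (A.2), we find that the joint law on $\Delta_\sigma\times\mathbb R$ is
$$M\,\alpha_\sigma(d\tilde{\boldsymbol x})\Big[\sum_{j=1}^qp_j\,\delta_{x_j}(dy)+p_{q+1}\frac{\alpha(dy)}{\alpha(\mathbb R)}\Big].$$
The factor outside the brackets is the law of $\boldsymbol X$ on $\Delta_\sigma$, and the sets $\Delta_\sigma$ partition $\mathbb R^n$. This proves (4.1). □

**Proof of Corollary 4.1.** If $\alpha$ is diffuse, then $a_\pi=0$ for $\pi\ne\sigma$, which gives the first assertion.

For the second, put $c=\prod_r\alpha(\{x_r\})>0$. Collecting equal terms as in the proof of (3.3), we have
$$V(n_1,\ldots,n_q)=cM,\qquad V^+=c\sum_{\pi\le\sigma}a_\pi\,w(\pi^+).$$
In the same way, $V(n_1,\ldots,n_j+1,\ldots,n_q)$ is a sum over the refinements of $\sigma^{\sigma_j}$. In such a refinement, $n+1$ either joins a block inside $\sigma_j$ or stands alone. Hence
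$$V(n_1,\ldots,n_j+1,\ldots,n_q)=cM\,p_j+\alpha(\{x_j\})\,V^+.$$
The stated weights follow on dividing by $cM$. □
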